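# An Exact Finite Reduction for Multi-Market Hydro Scheduling in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reserve is activated every few seconds, but bidding models for hydropower cascades work with hourly averages and can accept bids that cannot be delivered. We prove that the real-time bidding problem, which has a continuum of decision stages, is equivalent to a finite linear program on an explicit scenario tree. The result holds for every topology and every polyhedral restriction on the hourly activation times. It needs neither unlimited spillage nor predetermined end-of-day reservoir levels. The tree is independent of the cascade and has polynomial size for any fixed daily activation budget. For hourly activation bounds it is exponential. In that case, with unlimited spillage and end-of-day targets, we give a linear program of linear size that accepts only deliverable bids and that, once the reservoirs are doubled, accepts every bid a clairvoyant could deliver. No polynomial-time method achieves a factor below two unless P = NP.

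## 1. Introduction

A hydropower producer who sells secondary reserve must change its output whenever the grid operator asks, and these requests are updated every few seconds. With several reservoirs, the producer can choose which plants answer each request, but it must choose without knowing the requests still to come. The basic question behind any bidding model is which bids can be honored in this way.

Schindler et al. (2024) answer this question at hourly resolution. They divide the bidding problem between a planner, who manages the reservoirs across days, and a trader, who bids within a day, and they reduce the trader's 25-stage problem to a small linear program. Their argument uses four features of their model. The constraints see only hourly averages of the activations, all hours can be maximally activated together, spillage is unlimited, and the end-of-day levels are fixed in advance.

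These features matter. The smallest reservoir in their case study holds less than five minutes of turbine flow, and Section 6 exhibits a bid that passes the hourly test but empties this reservoir in about three minutes. In the other direction, their trader must set aside water for a day of maximal activation and gets no credit if it remains unused.

At five-second resolution the trader faces 17,280 stages, which are coupled by the reservoir levels and by the limits on the activation time. We show that almost all of these stages are redundant. We make three contributions.

*(i)* We drop all four features and prove that the continuous-time trader's problem equals a finite linear program (Theorem 1). Its scenario tree depends only on the activation limits. For a daily budget of less than an hour, 97 scenarios suffice for every cascade. The proof rounds the signal online to a random scenario and yields an optimal dispatch policy.

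*(ii)* We extend the reduction to all convex storage networks. In particular, a time-invariant robust storage problem with $K$ disruption types and a budget on the number of disrupted stages needs only $2K+1$ scenarios, whatever its horizon and dimension (Corollary 1). The activation limits may distinguish two classes of operating modes. With three classes, no finite tree need work (Proposition 4).

*(iii)* We locate the limit of tractability for the real-time version of the model of Schindler et al. A linear program with twice as many flow variables as theirs is exact up to a factor of two in storage (Theorem 2), and every smaller factor is intractable (Theorem 3).

Some simplifications remain. The data are constant within each hour and all bids are accepted. The plant model is convex, which excludes on/off decisions and head effects, and we ignore flow delays. Leftover water is valued under the worst activation distribution with given means. Our results are theoretical, and we report no computational study.

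The closest exact results are those of Lauinger et al. (2024, 2025), who reformulate continuous-time robust constraints for a single battery. They treat a nonconvex loss model, which we do not. In their setting, however, the bids and the signal determine the state of charge, so there is no dispatch policy to choose. Evans et al. (2020) characterize real-time deliverability for fleets of batteries that only discharge. For general portfolios, foresight has value (Li et al. 2019). Existing methods then restrict the policies (Warrington et al. 2013, Lorca and Sun 2017, Ben-Gigi et al. 2026) or work on a prescribed tree (Hreinsson et al. 2018). Affine policies are known to be optimal in special cases, such as the scalar systems of Bertsimas et al. (2010). We know of no earlier exact finite reformulation for a storage network that is redispatched in continuous time under energy-limited activations.

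Several of our tools are borrowed. Interpolation between extreme scenarios is standard in discrete-time robust optimization (Scokaert and Mayne 1998, Georghiou et al. 2019), where the tree branches at every stage. Our breakpoints come from Fourier–Motzkin-type elimination and are related to the chamber complexes of Forcier et al. (2024). The independent clocks in our rounding scheme recall the multilinear extension of Owen (1972). The hardness proof uses Fourier decoding in the style of Håstad (2001).

Sections 2 and 3 set up the model, Section 4 derives the reduction, and Section 5 studies its complexity. Section 6 gives an example. All proofs are in the appendices.

**Notation.** Vector inequalities hold componentwise. We write $r_{<t}=(r_1,\dots,r_{t-1})$ and $\Delta(\mathcal K)$ for the probability simplex on a finite set $\mathcal K$. We identify $k\in\mathcal K$ with the corresponding vertex of $\Delta(\mathcal K)$.

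## 2. Real-Time Bidding Model

A day is the interval $[0,H]$, and hour $t\in\{1,\dots,H\}$ is $[t-1,t]$. Any other trading period may replace the hour. The cascade is a directed acyclic graph with incidence matrix $M$, from which we omit the row of the receiving river. The flow rates through the turbines, pumps and spillways form the vector $f=(g,p,z)$, and we write $Bf=M(g-p+z)$. In hour $t$, the natural inflow rate is $\phi_t$, and the levels must stay in a bounded box $\mathcal W_t=[\underline w_t,\overline w_t]$.

Before the day begins, the producer chooses spot, reserve-up and reserve-down bids $x=(s_t,u_t,v_t)_{t\le H}$ from a polytope $\mathcal X$ on which $u_t,v_t\ge0$. The *modes* $\mathcal K=\{+,-,0\}$ stand for an upward call, a downward call and no call. A *signal* is a measurable function $\lambda:[0,H]\to\Delta(\mathcal K)$, so partial activations are allowed. When the signal has the value $\lambda$ in hour $t$, the flows must lie in

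$$
\mathcal F_t(\lambda)=\Big\{f:\ 0\le f\le(\overline g_t,\overline p_t,\overline z_t),\ \ \eta_t^\top g-\zeta_t^\top p=s_t+\lambda_+u_t-\lambda_-v_t\Big\}.
$$

Here $\eta_t$ and $\zeta_t$ convert flows into power. The spillway capacities $\overline z_t$ may be zero, positive or infinite.

We split $\mathcal K$ into the *counted* modes $\mathcal K_1$, typically $\{+,-\}$ or $\{+\}$, and the remaining modes $\mathcal K_0$. The time spent in mode $k$ and the *activation time* of hour $t$ are

$$
\rho_{t,k}(\lambda)=\int_{t-1}^t\lambda_k(\tau)\,d\tau
\qquad\text{and}\qquad
r_t(\lambda)=\sum_{k\in\mathcal K_1}\rho_{t,k}(\lambda).
$$

The set of *admissible* signals is $\Lambda=\{\lambda:r(\lambda)\in\mathcal U\}$, where $\mathcal U\subseteq[0,1]^H$ is any nonempty finite union of polytopes. Examples are hourly bounds $r_t\le\gamma_t$, a daily budget $\sum_tr_t\le\Gamma$, and a finite set of historical days. The timing of the calls within an hour is arbitrary.

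A *policy* assigns an integrable flow trajectory $f^\lambda$ to each $\lambda\in\Lambda$. It is *non-anticipative* if, for every $\tau$, signals that agree almost everywhere on $[0,\tau]$ receive flows that agree almost everywhere on $[0,\tau]$. The levels $w^\lambda$ are absolutely continuous and start from $w^\lambda(0)=w_0$. For every hour $t$ we require

$$
\dot w^\lambda=\phi_t+Bf^\lambda\ \text{ and }\ f^\lambda(\tau)\in\mathcal F_t(\lambda(\tau))\ \text{ a.e. on }[t-1,t],
\qquad w^\lambda(\tau)\in\mathcal W_t\ \text{ on }[t-1,t].
\tag{1}
$$

## 3. Planner-Trader Decomposition

The planner hands the trader a polyhedral concave function $Q$, with values in $\mathbb R\cup\{-\infty\}$, that prices the end-of-day levels. The information restriction of Schindler et al. corresponds to a *target* $w^\star$, that is, $Q(w)=0$ for $w\ge w^\star$ and $Q(w)=-\infty$ otherwise. A general $Q$ rewards the water saved on quiet days.

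Let $\mathcal P(\Lambda)$ be the set of finitely supported distributions on $\Lambda$ under which $\rho(\lambda)$ has a given mean $\hat\rho$. We assume that this set is nonempty, and we impose no serial independence. With $\pi$ denoting the expected revenues per unit bid, the trader solves

$$
\begin{aligned}
\sup\quad&\pi^\top x+\inf_{\mathbb P\in\mathcal P(\Lambda)}\mathbb E_{\mathbb P}\big[Q(w^\lambda(H))\big]\\
\text{s.t.}\quad&x\in\mathcal X,\quad \lambda\mapsto f^\lambda\text{ is non-anticipative},\\
&(1)\text{ holds and }Q(w^\lambda(H))>-\infty\qquad\forall\lambda\in\Lambda .
\end{aligned}
\tag{T}
$$

A bid vector is *deliverable* if it is part of a feasible solution of (T).

The planner obtains the function $Q$ of the previous day by averaging the optimal value of (T), as a function of $w_0$, over prices and inflows. If these have finitely many realizations, Theorem 1 below shows that the result is again polyhedral and concave. Our reduction therefore applies on every day of the annual problem.

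## 4. Reduction of the Trader's Problem

We build a scenario tree from $\mathcal U$ in two steps.

**Breakpoints.** Describe each polytope of $\mathcal U$ within $[0,1]^H$ by finitely many affine inequalities $\alpha(r)\ge0$, and collect all these functions $\alpha$ in $\mathcal G_H$. For $t=H,\dots,1$, define two finite sets of affine functions of $r_{<t}$:

- $\mathcal B_t$ contains the constants $0$ and $1$ and, for each $\alpha\in\mathcal G_t$ that depends on $r_t$, the function obtained by solving $\alpha=0$ for $r_t$.
- $\mathcal G_{t-1}$ contains the members of $\mathcal G_t$ that do not depend on $r_t$, and all differences of two members of $\mathcal B_t$.

The *breakpoints* at a history $r_{<t}$ are the values $\beta(r_{<t})$, $\beta\in\mathcal B_t$, that lie in $[0,1]$. They cut $[0,1]$ into *cells* of positive length.

**Branching.** A path that reaches the start of hour $t$ with history $r_{<t}$ receives the cells of that history. Each subsequent edge selects a mode and removes a cell. A counted mode removes the leftmost remaining cell, and any other mode removes the rightmost one. The mode is held for a time equal to the length of the removed cell, and the hour ends when no cell is left. The remaining cells thus always cover the values that $r_t$ can still take.

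We retain the complete paths with $r\in\mathcal U$ and call them *scenarios*. They form a finite set $\mathcal S\subseteq\Lambda$, which we identify with the leaves of the tree. An edge $e=(n,n')$ has an hour $t_e$, a mode $k_e$ and a duration $\ell_e$. Placing the level $w_0$ at the root, we obtain the linear program

$$
\begin{aligned}
\sup\quad&\pi^\top x+y_0+y^\top\hat\rho\\
\text{s.t.}\quad&x\in\mathcal X,\\
&f_e\in\mathcal F_{t_e}(k_e),\quad w_{n'}=w_n+\ell_e(\phi_{t_e}+Bf_e),\quad w_n,w_{n'}\in\mathcal W_{t_e}&&\forall e=(n,n'),\\
&y_0+y^\top\rho(\sigma)\le Q(w_\sigma)&&\forall\sigma\in\mathcal S,
\end{aligned}
\tag{T$^{\rm r}$}
$$

in which $y_0$ and $y$ are free variables. Restricting a policy to $\mathcal S$ gives one half of the equivalence.

**Proposition 1.** *Every feasible solution of* (T) *yields a feasible solution of* (T$^{\rm r}$) *with the same bids and no smaller objective value.*

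The converse is less obvious, because a real signal may switch modes arbitrarily often and never follow any scenario. Consider one hour that contains upward calls of total length $\gamma$ and is otherwise idle. Suppose that we know feasible flows $(f_+^{\rm E},f_0^{\rm E})$ for a single early call and $(f_+^{\rm L},f_0^{\rm L})$ for a single late call. When a fraction $\theta_+$ of the call time and a fraction $\theta_0$ of the idle time have passed, we use

$$
(1-\theta_0)f_+^{\rm E}+\theta_0f_+^{\rm L}\quad\text{during a call},\qquad
\theta_+f_0^{\rm E}+(1-\theta_+)f_0^{\rm L}\quad\text{otherwise}.
$$

To see why this works, imagine the stored water divided into many small copies of the cascade that take turns at using the full machinery. A small copy completes an entire edge of the tree in a moment. Each copy experiences either the early or the late scenario, so each respects its share of the reservoir bounds, and hence so does their sum. The breakpoints allow us to schedule such copies online for every $\mathcal U$.

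**Proposition 2.** *Every feasible solution of* (T$^{\rm r}$) *yields a feasible solution of* (T) *with the same bids and no smaller objective value.*

The two propositions combine to give our main result.

**Theorem 1.** *Problems* (T) *and* (T$^{\rm r}$) *have the same feasible bids, the same optimal bids and the same optimal value. This remains true if $\Lambda$ is replaced in* (T) *by any set $\Lambda'$ with $\mathcal S\subseteq\Lambda'\subseteq\Lambda$.*

If the durations $\ell_e$ are multiples of five seconds, the second statement covers the five-second model. If $\mathcal U$ is finite, one may also prescribe the entire distribution of $r(\lambda)$. The proof then goes through with one variable $y_0$ for each point of $\mathcal U$.

The proof uses very little about hydropower. It applies to any finite set of modes, any convex sets $\mathcal W_t$, any concave $Q$, and any maps $\lambda\mapsto\mathcal F_t(\lambda)$ with closed values and convex graphs. We call such a system a *convex storage network*. It may contain batteries or linear transmission limits, and its modes may describe outages. This has the following consequence for multistage robust optimization.

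**Corollary 1.** *Let $\mathcal V_0,\dots,\mathcal V_K$ be nonempty compact convex sets, let $\mathcal W\ni w_0$ and $\mathcal Z$ be convex, and let $0<\Gamma<N$ be integers. In stage $n=1,\dots,N$, a controller observes $k_n\in\{0,\dots,K\}$ and must choose $w_n\in(w_{n-1}+\mathcal V_{k_n})\cap\mathcal W$, ending with $w_N\in\mathcal Z$. A non-anticipative policy exists for all sequences with at most $\Gamma$ nonzero entries if and only if one exists for the following $2K+1$ sequences: the zero sequence, and the sequences that hold a single $k\ne0$ in the first $\Gamma$ or in the last $\Gamma$ stages and are zero elsewhere.*

The tree is easy to describe for the common activation limits.

**Proposition 3.** *Let $\mathcal K_1=\{+,-\}$.*

*(i) For hourly bounds $\gamma_t\in(0,1)$, each hour is idle or has a single call of length $\gamma_t$ at its start or end. Hence $|\mathcal S|=5^H$.*

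*(ii) For a daily budget $\Gamma>0$, we have $|\mathcal S|\le(8H+1)^{\lceil\Gamma\rceil}$. If $\Gamma<1$, then $|\mathcal S|=4H+1$.*

*(iii) For integer bounds on sums of consecutive $r_t$, all scenarios are constant on each trading period.*

Part (iii) covers the rolling limit of Lauinger et al. (2024) when the window and the budget are multiples of the trading period. Indeed, a signal that is constant on each period obeys the limit in all windows once it obeys it in those aligned with the periods. The rolling set therefore lies between $\mathcal S$ and $\Lambda$.

Theorem 1 is not a consequence of polyhedrality alone. It fails if the limits distinguish three classes of modes.

**Proposition 4.** *Let $H=1$ and $\Lambda^*=\{\lambda:\rho_{1,+}\le2\rho_{1,-},\ \rho_{1,-}\le2\rho_{1,+}\}$. For every nonempty finite set $\mathcal S^*\subset\Lambda^*$ of piecewise constant signals with values in $\mathcal K$, some convex storage network with polyhedral data has a feasible non-anticipative policy on $\mathcal S^*$ but none on $\Lambda^*$.*

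## 5. Efficient Solution of the Reduced Bidding Model

By Proposition 3, problem (T) is solvable in polynomial time for every fixed daily budget. We now turn to the real-time version of the model of Schindler et al., which we call the *standard setting*. Spillage is unlimited and $Q$ is a target. A signal is admissible if $\rho_{t,+}\le\gamma_t$ and $\rho_{t,-}\le\gamma_t'$ for all $t$, where $\gamma_t,\gamma_t'\in(0,1)$. As in the hourly model, downward calls can be absorbed by pumping and spilling.

**Proposition 5.** *In the standard setting, deliverable bids satisfy $s_t-v_t\ge-\zeta_t^\top\overline p_t$ for all $t$, and they remain deliverable if the bounds on $\rho_{t,-}$ are dropped.*

Theorem 1 thus applies with $\mathcal K_1=\{+\}$, but its tree grows exponentially with $H$. If early and late calls are served by the same flows, we obtain a system of linear size:

$$
\begin{aligned}
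&f_t^+\in\mathcal F_t(+),\quad f_t^0\in\mathcal F_t(0),\quad s_t-v_t\ge-\zeta_t^\top\overline p_t&&\forall t,\\
&d_t^+=\gamma_t(\phi_t+Bf_t^+),\quad d_t^0=(1-\gamma_t)(\phi_t+Bf_t^0),\quad w_t=w_{t-1}+d_t^++d_t^0&&\forall t,\\
&w_{t-1},\ \ w_{t-1}+d_t^+,\ \ w_{t-1}+d_t^0,\ \ w_t\in\mathcal W_t&&\forall t,\\
&w_H\ge w^\star .
\end{aligned}
\tag{L}
$$

We measure its conservatism in storage. For $c\ge1$, stretch every box $\mathcal W_t$ by the factor $c$ about its center and leave all other data unchanged. Negative levels then represent additional usable storage. In the stretched cascade, let $\mathcal L(c)$ be the bids in $\mathcal X$ for which (L) is feasible, and let $\mathcal D(c)$ be the deliverable bids. Let $\mathcal C(c)$ be the bids that a clairvoyant can deliver, that is, those that are deliverable without the non-anticipativity requirement.

**Theorem 2.** *In the standard setting, $\mathcal L(c)\subseteq\mathcal D(c)\subseteq\mathcal C(c)\subseteq\mathcal L(2c)$ for all $c\ge1$.*

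Foresight is thus worth at most a doubling of the reservoirs. The proof moves each bound by at most half of the level change that the clairvoyant incurs during one call. The full factor is therefore needed only at reservoirs that a single call can fill or drain. Neither this factor nor the order of the exponent in Proposition 3(ii) can be improved.

**Theorem 3.** *The following statements hold even for cascades with unlimited spillage, a target, no pumps and no inflows. The number of periods $H$ is part of the input.*

*(i) Fix $c\in[1,2)$. Unless* P = NP, *no polynomial-time algorithm distinguishes $x\in\mathcal D(1)$ from $x\notin\mathcal C(c)$ in the standard setting.*

*(ii) Under the exponential time hypothesis, deliverability under a daily budget $\Gamma$ cannot be decided in time $h(\Gamma)\,n^{o(\Gamma)}$ for any computable $h$, where $n$ is the input size.*

In particular, exact real-time deliverability is intractable in the standard setting. The polynomial reformulation of Schindler et al. depends on hourly averaging in an essential way.

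## 6. Case Study: Remsach Reservoir

The Remsach reservoir in the study of Schindler et al. holds 4,000 m³. Its turbine passes up to 50,400 m³/h and yields $5.41\times10^{-4}$ MWh/m³. For illustration, consider it alone for one hour in the standard setting. We choose an inflow of 12,600 m³/h, initial and target levels of 2,000 m³, $s_1=v_1=0$ and $\gamma_1=1/4$. Let $q$ be the turbine flow needed during a call.

The hourly model requires only $q/4\le12{,}600$. It therefore offers the whole turbine, or 27.3 MW, as reserve. An early call then empties the reservoir after 3.2 minutes.

In (T$^{\rm r}$), the early scenario requires $2{,}000+(12{,}600-q)/4\ge0$, that is, $q\le20{,}600$. This value is feasible in (L), with $d_1^+=-2{,}000$ and $d_1^0=2{,}000$. The deliverable reserve is thus 11.1 MW. The hourly model overstates it by a factor of 2.4, although its bid respects the turbine's power rating.

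## Appendix A. Proofs and Auxiliary Results

We begin with the rounding scheme. Fix $\lambda\in\Lambda$ and write $r=r(\lambda)$. The following objects are defined for every hour $t$, and we suppress that index.

Let $0=b_0<\dots<b_m=1$ be the breakpoints at the real history $r_{<t}$, and let $\ell_i=b_i-b_{i-1}$. By a fixed rule that depends only on $r_{<t}$, choose $\beta_i\in\mathcal B_t$ with $\beta_i(r_{<t})=b_i$, taking $\beta_0\equiv0$ and $\beta_m\equiv1$. For $\tau\in[t-1,t]$, set

$$
\underline r(\tau)=\int_{t-1}^\tau\sum_{k\in\mathcal K_1}\lambda_k,
\qquad
\overline r(\tau)=1-\int_{t-1}^\tau\sum_{k\in\mathcal K_0}\lambda_k .
$$

Thus $\underline r$ rises from $0$ to $r_t$, and $\overline r$ falls from $1$ to $r_t$. Define

$$
\mu_i(\tau,k)=\frac{\lambda_k(\tau)}{\ell_i}\cdot
\begin{cases}
\mathbf 1\{b_{i-1}<\underline r(\tau)<b_i\}&\text{if }k\in\mathcal K_1,\\
\mathbf 1\{b_{i-1}<\overline r(\tau)<b_i\}&\text{if }k\in\mathcal K_0.
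\end{cases}
$$

By a change of variables, the mass of $\ell_i\mu_i$ on the counted modes is the length of $[b_{i-1},b_i]\cap[0,r_t]$. Its mass on the other modes is the length of $[b_{i-1},b_i]\cap[r_t,1]$. Hence $\mu_i$ is a probability density on $[t-1,t]\times\mathcal K$. Moreover,

$$
\sum_i\ell_i\,\mu_i(\tau,k)=\lambda_k(\tau)\quad\text{for all }k\text{ and almost all }\tau,
\tag{2}
$$

because the left side never exceeds the right side and both have total mass one.

Give cell $i$ a *clock* $(T_i,K_i)$ with density $\mu_i$. We say that it rings at time $T_i$ in mode $K_i$. All clocks of all hours are independent. Recursively in $t$, define the random lengths and activation times

$$
L_i=\beta_i(\tilde r_{<t})-\beta_{i-1}(\tilde r_{<t}),
\qquad
\tilde r_t=\sum_iL_i\,\mathbf 1\{K_i\in\mathcal K_1\}.
$$

**Lemma 1.** *(i) Almost surely, all $L_i$ are nonnegative, and the pairs $(K_i,L_i)$ with $L_i>0$, sorted by ringing time, are the modes and durations of the edges of a scenario $\tilde\sigma\in\mathcal S$. The vector $r(\tilde\sigma)=\tilde r$ lies in every polytope of $\mathcal U$ that contains $r$.*

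*(ii) Each $L_i$ is independent of the clocks of its own hour and has mean $\ell_i$. Moreover, $\mathbb E[\rho(\tilde\sigma)]=\rho(\lambda)$.*

**Proof.** (i) We show by induction on $t$ that the clocks of the first $t$ hours generate a path that obeys the branching rule, and that for all $\alpha\in\mathcal G_t$,

$$
\alpha(r)\ge0\ \Rightarrow\ \alpha(\tilde r)\ge0,
\qquad
\alpha(r)\le0\ \Rightarrow\ \alpha(\tilde r)\le0 .
\tag{3}
$$

For $t=0$ the functions are constants, and there is nothing to prove. Assume the claim for $t-1$.

The set $\mathcal G_{t-1}$ contains all differences of members of $\mathcal B_t$. Every weak inequality between these members at $r_{<t}$ therefore persists at $\tilde r_{<t}$. In particular, the numbers $\tilde b_i=\beta_i(\tilde r_{<t})$ are nondecreasing from $0$ to $1$, so $L_i\ge0$. Each $\beta\in\mathcal B_t$ falls into one of three cases:

- $\beta(r_{<t})=b_i$ for some $i$, and then $\beta(\tilde r_{<t})=\tilde b_i$;
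- $\beta(r_{<t})<0$, and then $\beta(\tilde r_{<t})\le0$;
- $\beta(r_{<t})>1$, and then $\beta(\tilde r_{<t})\ge1$.

The cells at the history $\tilde r_{<t}$ are thus exactly the intervals $[\tilde b_{i-1},\tilde b_i]$ with $L_i>0$.

Almost surely, the ringing times are distinct and each clock takes a value at which its density is positive. Suppose that clock $i$ rings at time $\tau$ in a counted mode, and let $j<i$. Then $b_j<\underline r(\tau)\le r_t$. Hence $\overline r>b_j$ throughout the hour, and $\underline r>b_j$ from time $\tau$ on. Clock $j$ must therefore have rung before $\tau$, so cell $i$ is the leftmost one remaining. By symmetry, a clock that rings in an uncounted mode removes the rightmost remaining cell. This is the branching rule.

It remains to prove (3). Members of $\mathcal G_t$ that do not depend on $r_t$ belong to $\mathcal G_{t-1}$. Every other member is a nonzero multiple of $r_t-\beta(r_{<t})$ for some $\beta\in\mathcal B_t$. Suppose that $r_t\ge\beta(r_{<t})$. If $\beta(r_{<t})<0$, then $\beta(\tilde r_{<t})\le0\le\tilde r_t$. Otherwise $\beta(r_{<t})=b_i\le r_t$ for some $i$. Clocks $1,\dots,i$ then ring in counted modes, and so $\tilde r_t\ge\tilde b_i=\beta(\tilde r_{<t})$. The case $r_t\le\beta(r_{<t})$ is symmetric, which completes the induction.

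For $t=H$, property (3) places $\tilde r$ in every polytope of $\mathcal U$ that contains $r$. The path is therefore a scenario.

(ii) The length $L_i$ depends only on the clocks of earlier hours. Assume inductively that $\mathbb E[\tilde r_{<t}]=r_{<t}$. Since the $\beta_i$ are affine, $\mathbb E[L_i]=\ell_i$. Independence and (2) give

$$
\mathbb E[\rho_{t,k}(\tilde\sigma)]=\sum_i\ell_i\int_{t-1}^t\mu_i(\tau,k)\,d\tau=\rho_{t,k}(\lambda).
$$

Summing over $k\in\mathcal K_1$ yields $\mathbb E[\tilde r_t]=r_t$. ∎

**Proof of Proposition 1.** All scenarios through an edge $e$ agree until the end of that edge, so the policy gives them the same flows until then. Let $f_e$ be the time average of these flows over the edge, and let $w_n$ be the level reached at node $n$. The set $\mathcal F_{t_e}(k_e)$ is closed and convex, so all edge constraints of (T$^{\rm r}$) hold.

By Lemma 1(ii), $\mathcal P(\mathcal S)$ is nonempty. Linear programming duality provides $(y_0,y)$ that satisfies the leaf constraints and

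$$
y_0+y^\top\hat\rho=\min_{\mathbb P\in\mathcal P(\mathcal S)}\mathbb E_{\mathbb P}[Q(w_\sigma)]\ \ge\ \inf_{\mathbb P\in\mathcal P(\Lambda)}\mathbb E_{\mathbb P}[Q(w^\lambda(H))].
$$

This proves the claim. ∎

**Proof of Proposition 2.** Fix a feasible solution of (T$^{\rm r}$) and a signal $\lambda\in\Lambda$. Let $F_i=f_e$ if clock $i$ generates the edge $e$ of $\tilde\sigma$, and let $F_i=0$ if $L_i=0$. In hour $t$, define

$$
\bar f_i(\tau,k)=\frac1{\ell_i}\,\mathbb E\big[L_iF_i\mid T_i=\tau,\ K_i=k\big],
\qquad
f^\lambda(\tau)=\sum_{i,k}\ell_i\,\mu_i(\tau,k)\,\bar f_i(\tau,k).
$$

The conditional expectation is computed by fixing clock $i$ and integrating over the other clocks. By Fubini's theorem it is defined for $\mu_i$-almost all $(\tau,k)$, and $f^\lambda$ is bounded and measurable.

*Flow constraints.* By Lemma 1, the weight $L_i/\ell_i$ is nonnegative and has conditional mean one. Hence $\bar f_i(\tau,k)$ is a convex combination of vectors $f_e$ with $t_e=t$ and $k_e=k$, and it lies in $\mathcal F_t(k)$. Identity (2) and the convexity of the graph of $\mathcal F_t$ now give $f^\lambda(\tau)\in\mathcal F_t(\lambda(\tau))$ almost everywhere.

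*Non-anticipativity.* Given $(T_i,K_i)=(\tau,k)$, the pair $(L_i,F_i)$ is determined by the clocks that ring before $\tau$. The cells and the functions $\beta_j$ of all hours up to $t$ depend only on $r_{<t}$. The densities of their clocks on $[0,\tau]$, and hence also the probabilities of not having rung by $\tau$, depend only on the restriction of $\lambda$ to $[0,\tau]$. The same is therefore true of $f^\lambda(\tau)$.

*Reservoir levels.* Let $n(\tau)$ be the random node reached by the clocks that have rung by time $\tau$. Summing over the clocks of all hours, we have

$$
w_{n(\tau)}=w_0+\sum_{t,i}\mathbf 1\{T_i\le\tau\}\,L_i\,(\phi_t+BF_i).
$$

The expectation of a term of this sum is

$$
\sum_k\int_{[t-1,t]\cap[0,\tau]}\ell_i\,\mu_i(\tau',k)\,\big(\phi_t+B\bar f_i(\tau',k)\big)\,d\tau'.
$$

By (2) and the definition of $f^\lambda$, it follows that

$$
w^\lambda(\tau)=\mathbb E[w_{n(\tau)}].
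$$

For $\tau\in[t-1,t]$, the node $n(\tau)$ is almost surely an endpoint of an edge of hour $t$. Hence $w^\lambda(\tau)\in\mathcal W_t$ by convexity.

*Objective.* Concavity and Lemma 1(ii) give

$$
Q(w^\lambda(H))\ge\mathbb E[Q(w_{\tilde\sigma})]\ge y_0+y^\top\mathbb E[\rho(\tilde\sigma)]=y_0+y^\top\rho(\lambda).
$$

The terminal value is thus finite, and its expectation under any $\mathbb P\in\mathcal P(\Lambda)$ is at least $y_0+y^\top\hat\rho$. ∎

**Proof of Theorem 1.** The first statement follows from Propositions 1 and 2. The proof of Proposition 1 uses only the signals in $\mathcal S$, and the policy of Proposition 2 can be restricted to any subset of $\Lambda$. This gives the second statement. ∎

**Proof of Corollary 1.** Only sufficiency needs an argument. Take $H=1$, $\mathcal K_1=\{1,\dots,K\}$, $\mathcal U=[0,\Gamma/N]$ and $\mathcal F_1(\lambda)=N\sum_k\lambda_k\mathcal V_k$. Let $B$ be the identity, $\phi_1=0$ and $\mathcal W_1=\mathcal W$, and let $Q$ equal $0$ on $\mathcal Z$ and $-\infty$ elsewhere. View each sequence as a signal that is constant on intervals of length $1/N$.

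The tree has the two cells $[0,\Gamma/N]$ and $[\Gamma/N,1]$, and its scenarios are the $2K+1$ listed sequences. Averaging a policy for these sequences over the edges gives a feasible solution of (T$^{\rm r}$) with $(y_0,y)=0$. Apply Proposition 2 and set $w_n=w^\lambda(n/N)$. This level depends only on $k_1,\dots,k_n$, and $w_n-w_{n-1}$ is an average of points of $\mathcal V_{k_n}$. ∎

**Proof of Proposition 3.** (i) The cells are $[0,\gamma_t]$ and $[\gamma_t,1]$. The second must be removed in the idle mode, which leaves the five stated patterns.

(ii) By backward induction, $\mathcal B_t$ consists of $0$, $1$ and the functions $\Gamma-j-\sum_{t'<t}r_{t'}$ for $j=0,\dots,H-t$. Each hour therefore has at most two cells, and hence at most eight patterns that contain a call. As long as all earlier activation times are integers, the only possible fractional breakpoint is $\Gamma-\lfloor\Gamma\rfloor$. Once an hour has this activation time, all later breakpoints are integers. At most $\lceil\Gamma\rceil$ hours thus contain a call, which gives the bound. If $\Gamma<1$, at most one hour contains a call, and it follows one of the four patterns with a call in (i).

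(iii) The elimination preserves the form "integer $\pm$ sum of consecutive $r_t$." At integer histories, the only breakpoints are therefore $0$ and $1$, and the claim follows by induction on $t$. ∎

**Proof of Proposition 4.** Cut the signals of $\mathcal S^*$ at the union of their switching times and merge common prefixes into a tree. Place a reservoir with bounds $[0,1]$ at each node. Initially the root is full and all other nodes are empty. Admit the flows $f_e\ge0$ along the edges that satisfy $\sum_{e:k_e=k}\ell_ef_e=\lambda_k$ for all $k$, and require that all water ends at leaves. On $\mathcal S^*$, moving the water along the observed path is feasible and non-anticipative.

Let $P(n)\in\mathbb R_+^2$ record the times spent in modes $+$ and $-$ on the way to node $n$. Under any feasible flows, the mean of $P(n)$, weighted by the water at each node, equals the corresponding times of the real signal.

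Fix $N$ and a small $\varepsilon>0$. Consider a signal whose accumulated times visit the checkpoints $(2\varepsilon,\varepsilon)$, $(2\varepsilon,4\varepsilon)$, $(8\varepsilon,4\varepsilon),\dots$, with a single mode between consecutive checkpoints, and which stays idle after $N+1$ of them. The checkpoints alternate between the two boundary rays of the cone that defines $\Lambda^*$. Suppose that a feasible non-anticipative policy exists on $\Lambda^*$.

At each checkpoint the signal could stay idle until the end. Every nonempty node must therefore be joined to a leaf by idle edges, so its vector $P(n)$ lies in the cone. Since the weighted mean lies on a boundary ray, all these vectors lie on that ray.

Each nonempty node at the next checkpoint is reached from one of these nodes along edges of a single mode, and it lies on the other ray. Hence $\|P(n)\|_1$ is exactly doubled. At the last checkpoint some nonempty node has $0<\|P(n)\|_1\le1$, so one of its ancestors has $0<\|P(n)\|_1\le2^{-N}$. In a finite tree this is impossible for large $N$. ∎

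The next lemma is a short form of the spilling argument of Schindler et al.

**Lemma 2.** *Let spillage be unlimited, and let $f=(g,p,z)$ satisfy the flow bounds of hour $t$. Every output between $-\zeta_t^\top\overline p_t$ and $\eta_t^\top g-\zeta_t^\top p$ is attained by flows $f'$ that satisfy these bounds and $Bf'=Bf$.*

**Proof.** Move along the segment from $f$ to $(0,\ \overline p_t,\ z+g+\overline p_t-p)$. The vector $g-p+z$ is constant on this segment, and the output varies linearly between the two stated values. ∎

**Proof of Proposition 5.** A short downward call is admissible in every hour, so $\mathcal F_t(-)\ne\emptyset$. This implies the inequality, even for a clairvoyant. Now take any signal that obeys the bounds on $\rho_{t,+}$. Replace mode $-$ by mode $0$, apply the given policy, and lower the output to the required value by Lemma 2. The levels are unchanged, and the new policy is non-anticipative. ∎

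**Proof of Theorem 2.** It suffices to treat $c=1$, and the middle inclusion is trivial.

Let (L) be feasible and let $\lambda$ be admissible. In hour $t$, set $\nu(\tau)=\lambda_+(\tau)$ until $\int_{t-1}^\tau(1-\lambda_+)$ reaches $1-\gamma_t$, and set $\nu(\tau)=1$ afterwards. Then $\nu$ is non-anticipative, $\nu\ge\lambda_+$ and $\int_{t-1}^t\nu=\gamma_t$. The flows $\nu f_t^++(1-\nu)f_t^0$ lead from $w_{t-1}$ to $w_t$ within the parallelogram

$$
w_{t-1}+[0,1]\,d_t^++[0,1]\,d_t^0\subseteq\mathcal W_t .
$$

Their output $s_t+\nu u_t$ is at least the required output, which in turn is at least $s_t-v_t\ge-\zeta_t^\top\overline p_t$. Lemma 2 removes the excess. Hence $\mathcal L(1)\subseteq\mathcal D(1)$.

Now let $x\in\mathcal C(1)$. Let E and L be the signals that are idle except for an upward call of length $\gamma_t$ at the start, respectively the end, of every hour. Take the clairvoyant's schedules for these two signals. Denote their end-of-hour levels by $w_t^{\rm E},w_t^{\rm L}$ and their level changes during the call of hour $t$ by $d_t^{\rm E},d_t^{\rm L}$. Define $f_t^+$ and $f_t^0$ by averaging the flows over the call and over the idle time, respectively, and then over the two signals. Then $w_t=\frac12(w_t^{\rm E}+w_t^{\rm L})$, and all constraints of (L) hold, except possibly those on the two points

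$$
\begin{aligned}
w_{t-1}+d_t^+&=\tfrac12\big[(w_{t-1}^{\rm E}+d_t^{\rm E})+w_{t-1}^{\rm L}\big]+\tfrac12d_t^{\rm L},\\
w_{t-1}+d_t^0&=\tfrac12\big[(w_t^{\rm L}-d_t^{\rm L})+w_t^{\rm E}\big]-\tfrac12d_t^{\rm E}.
\end{aligned}
$$

In each line, the first term averages two levels attained during hour $t$, so it lies in $\mathcal W_t$. Also $|d_t^{\rm E}|,|d_t^{\rm L}|\le\overline w_t-\underline w_t$. Both points therefore lie in the doubled box, and $x\in\mathcal L(2)$. ∎

## Appendix B. Proof of Theorem 3

In both reductions there are no pumps or inflows, $v_t=0$, and the lower bounds and the target are zero. The day ends with a sequence of *test hours*, in which $u_t=0$.

A *line* is a path from some reservoir to the river through initially empty reservoirs, with one arc for each test hour. Its $q$-th arc has a turbine of capacity one and some efficiency $\eta_q$, which is available only in the $q$-th test hour. A volume $h\le1$ that advances by one arc per test hour can supply any constant power in $[0,\eta_qh]$ in the $q$-th test hour, the rest being spilled. Conversely, if a total volume $h$ enters the line, then the target implies that no arc carries more than $h$ during the day. The line then supplies at most the energy $\eta_qh$ in the $q$-th test hour, even if the reservoirs are stretched.

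### B.1. The factor two

Fix a rational $\varepsilon$ with $0<\varepsilon\le(2-c)/12$, and set $\gamma_t=\gamma_t'=\varepsilon^2$. All reservoirs have bounds $[0,1]$. In the stretched cascade, their levels may fall to $-\delta$, where $\delta=(c-1)/2$.

**The switch.** A switch consists of a full reservoir $S$ and four empty reservoirs, joined as follows:

$$
S\xrightarrow{\ \text{fast}\ }C^+\xrightarrow{\ \text{slow}\ }O^+,
\qquad
S\xrightarrow{\ \text{slow}\ }C^-\xrightarrow{\ \text{fast}\ }O^- .
$$

Fast turbines have capacity $\varepsilon^{-2}$ and efficiency $\varepsilon$. Slow turbines have capacity $(1-\varepsilon^2)^{-1}$ and efficiency one. Each switch has its own hour, which is the only hour in which its turbines are available. The bids of that hour satisfy $s_t=(1-\varepsilon^2)^{-1}$ and $s_t+u_t=1/\varepsilon$. A call of length $\varepsilon^2$ thus needs the energy $\varepsilon$, and the rest of the hour needs the energy $1$.

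An early call can be served by passing the unit of water through $C^+$ to $O^+$, and a late call by passing it through $C^-$ to $O^-$. The second route also serves an hour without a call, with part of the water spilled on the last arc. Stretching the reservoirs only weakens this link between timing and route.

**Lemma 3.** *Consider any feasible flows in the stretched cascade, and let $h^\pm$ be the total volume that passes from $S$ to $C^\pm$ during the day. If the hour of the switch consists of a call of length $\varepsilon^2$ followed by idle time, then $h^-\le\delta+5\varepsilon$. If the order is reversed, then $h^+\le\delta+5\varepsilon$.*

**Proof.** The target implies that $h^++h^-\le1$ and that no arc of branch $\pm$ carries more than $h^\pm$. During the call, the slow turbines supply at most $2\varepsilon^2/(1-\varepsilon^2)\le4\varepsilon^2$, so the fast turbines pass a volume of at least $1-4\varepsilon$. During the idle time, the fast turbines supply at most $\varepsilon$, so the slow turbines pass at least $1-\varepsilon$.

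Fix either branch and let $h$ be its volume. The other branch carries at most $1-h$. Hence the fast turbine of the fixed branch passes at least $h-4\varepsilon$ during the call, and its slow turbine passes at least $h-\varepsilon$ during the idle time.

Now take branch $-$ if the call is early and branch $+$ if it is late. In both cases, the bound for the first phase concerns the downstream arc, and the bound for the second phase concerns the upstream arc. The middle reservoir cannot fall below $-\delta$. By the end of the first phase, the upstream arc has therefore carried at least the volume of the downstream arc minus $\delta$. Adding its volume in the second phase gives

$$
h\ge(h-4\varepsilon)+(h-\varepsilon)-\delta,
$$

which is the claim. ∎

**Label cover.** An instance consists of a bipartite graph $(I,J,E)$ and a map $\psi_{ij}:\Sigma\to\Sigma$ for each edge $ij$. Labels $(a_i)_{i\in I}$ and $(b_j)_{j\in J}$ satisfy the edge $ij$ if $\psi_{ij}(a_i)=b_j$. By the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998), there is a finite alphabet $\Sigma$, depending only on $\varepsilon$, for which it is NP-hard to distinguish the following two cases.

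(a) Some labeling satisfies all edges.

(b) No labeling satisfies more than a fraction $\varepsilon^2$ of the edges.

**The cascade.** Create a switch for every $j\in J$ and $\omega\in\{\pm1\}^\Sigma$. After the hours of the switches, add a test hour $(i,a)$ with spot bid $\deg(i)$ for every $i\in I$ and $a\in\Sigma$.

Attach a line to each outlet $O^\kappa$, $\kappa=\pm1$, of each switch $(j,\omega)$. Its efficiency in hour $(i,a)$ is $2^{-|\Sigma|}$ if $ij\in E$ and $\kappa=-\omega_{\psi_{ij}(a)}$, and it is zero otherwise.

Finally, add a backup reservoir that holds the volume $(1+\varepsilon)/2$ and feeds one line for each $i\in I$. This line has efficiency $|E|$ in the hours $(i,\cdot)$ and zero otherwise. The construction has polynomial size.

**In case (a), $x\notin\mathcal C(c)$.** Take a labeling that satisfies all edges. In the hour of switch $(j,\omega)$, let the call come early if $\omega_{b_j}=1$ and late otherwise. In the hours $(i,a_i)$, the only productive outlet lines are those with $\kappa=-\omega_{b_j}$. By Lemma 3, each of them receives at most $\delta+5\varepsilon$. Summing the energy balances of these hours over $i\in I$ gives

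$$
|E|\le|E|\,(\delta+5\varepsilon)+|E|\,\frac{1+\varepsilon}2=|E|\,\frac{c+11\varepsilon}2<|E|,
$$

a contradiction.

**In case (b), $x\in\mathcal D(1)$.** By Theorem 1 with $\mathcal K_1=\{+\}$, it suffices to operate the cascade on the scenario tree. Modes $-$ and $0$ require the same output, and each hour has an early upward call, a late one or none. Operate the switches as described above. When the tests begin, the unit of switch $(j,\omega)$ lies in one outlet, whose sign we denote by $\chi_j(\omega)$. Set

$$
\hat\chi_j(b)=2^{-|\Sigma|}\sum_\omega\omega_b\,\chi_j(\omega).
$$

In hour $(i,a)$, the outlet lines can supply $\frac12\sum_{j:ij\in E}\big(1-\hat\chi_j(\psi_{ij}(a))\big)$. Let $a_i$ minimize this quantity. To cover the shortfall in all hours $(i,\cdot)$, it suffices to send the volume

$$
h_i=\frac1{2|E|}\sum_{j:ij\in E}\big(1+\hat\chi_j(\psi_{ij}(a_i))\big)
$$

into backup line $i$. These volumes sum to $(1+Z)/2$, where $Z$ is the average of $\hat\chi_j(\psi_{ij}(a_i))$ over all edges.

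The functions $\omega\mapsto\omega_b$ are orthonormal, so $\sum_b\hat\chi_j(b)^2\le1$ by Bessel's inequality. We can thus draw a random label for $j$ that equals $b$ with probability at least $\hat\chi_j(b)^2$. By Jensen's inequality, these labels and the $a_i$ satisfy an expected fraction of at least $Z^2$ of the edges. Hence $Z\le\varepsilon$, and the backup reservoir suffices. This proves part (i).

### B.2. The daily budget

Let a graph and an integer $\Gamma\ge2$ be given. For each vertex $i$, create an hour with $s_t=0$ and $u_t=1$, and a reservoir that holds one unit. This reservoir discharges into the river through a turbine of unit capacity and efficiency, which is available only in the hour of $i$. It also feeds a line.

For each edge $ij$, create a test hour with $s_t=1$ and a line fed by a common backup reservoir, which holds $\binom\Gamma2-1$ units. In the test hour of $ij$, the lines of $i$, $j$ and $ij$ have efficiency one, and all others have efficiency zero. All reservoirs have capacity $\binom\Gamma2$.

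If the graph has a clique of size $\Gamma$, upward calls throughout the hours of its vertices empty their reservoirs. Each of its $\binom\Gamma2$ edges then needs its own unit of backup water, so the bids are not deliverable.

Suppose that there is no such clique. By Proposition 3(iii), every scenario calls at most $\Gamma$ whole hours. At most $\binom\Gamma2-1$ edges have both endpoints emptied, and these edges are known before the tests begin. The backup reservoir serves them, and the remaining vertex reservoirs serve all other edges. By Theorem 1, the bids are deliverable.

Under the exponential time hypothesis, the existence of a clique of size $\Gamma$ cannot be decided in time $h(\Gamma)\,n^{o(\Gamma)}$ for any computable $h$ (Chen et al. 2006). This proves part (ii). ∎
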